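\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,bm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cl}{c^{\text{l}}}

\begin{document}

\title{A Short Proof of the Dynamic Regret Bound for Coordinated Long-Term and Short-Term Isolated Microgrid Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the dynamic regret bound of Qi, Baker, and Xu for an isolated microgrid with battery and long-duration energy storage (LDES). The algorithm, its parameters, and the nonconvex hindsight benchmark are unchanged. Two observations replace the original estimates for convex hull approximation, Lagrange multipliers, and kernel regression. First, the gradient bound assumed in the theorem already limits the tracking penalty. Second, over any block of periods, the oracle can save at most the value of one full storage charge compared with repeating a storage-free dispatch of the block's easiest period. Together with the standard analysis of online convex optimization (OCO), which we include, these facts give the bound with explicit constants and without its last three terms. We also make precise the conventions under which the bound holds.
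\end{abstract}

\section{Introduction}\label{sec:intro}

An isolated microgrid has to meet its load from renewables, diesel generators (DG), battery energy storage (BES), and LDES. Its operator commits to each dispatch before load and renewable output are known. Qi, Baker, and Xu~\cite{qi2025online} designed a policy for this task that learns a state-of-charge (SoC) reference by kernel regression and follows it with an OCO algorithm. Their main theorem bounds the cost of this policy above that of an oracle that knows the whole horizon.

The difficulty is that the oracle solves a nonconvex problem coupled across time, whereas OCO competes with a sequence of convex single-period problems. The argument in~\cite{qi2025online} connects the two by showing that their trajectories are close, which calls for approximation theory, sensitivity analysis, and nonparametric statistics.

This paper compares costs over blocks of periods and never compares the trajectories. Its contributions are as follows:

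\begin{enumerate}
\item \textit{Storage-Free Comparison:} We bound the oracle cost on a block from below by conservation of energy. The only property of the nonconvex LDES model that enters is that efficiencies do not exceed one.
\item \textit{Short Regret Proof:} We prove the theorem of~\cite{qi2025online} without quoting any lemma. The argument is deterministic and applies to every SoC reference.
\item \textit{Sharper Guarantee:} We remove three of the four $\OO$-terms from the bound, along with all dependence on the numbers of scenarios and convex hull samples.
\end{enumerate}

Section~\ref{sec:lit} reviews earlier analyses, and Section~\ref{sec:model} sets up the model and the storage-free comparison. Section~\ref{sec:framework} states the algorithm and the theorem. Section~\ref{sec:case} examines the hypotheses, and Section~\ref{sec:conclusion} closes the paper. The proof consists of Proposition~\ref{prop:free} and the Appendix.

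\section{Literature Review}\label{sec:lit}

Regret bounds in terms of the path length of a comparator originate with Zinkevich~\cite{zinkevich}. Zhang, Lu, and Zhou~\cite{zhang} obtained the optimal dependence on path length by combining a geometric grid of step sizes through exponential weights~\cite{cbl}. Yi et al.~\cite{yi} added virtual queues with clipped constraints, and Guo et al.~\cite{guo} analyzed a related proximal update for time-varying constraints. Part~(1) of our Appendix is the argument of these papers, reduced to what a cost bound needs, and we claim no novelty for it. Supantha and Sinha~\cite{supantha} give simple reductions from constrained to ordinary OCO, but for different algorithms and without a storage state.

For microgrids, the OCO term of the bound appears in~\cite{qi2024long}. The proof in~\cite{qi2025online} is the only one we know for the full bound against the multi-period oracle. Besides two quoted OCO lemmas, it uses a Hausdorff-distance estimate, KKT conditions, a sensitivity inequality, and the error rate of kernel regression. Two of these steps are problematic. Inequality~(31b) there bounds the distance between single-period and oracle decisions by a multiple of their LDES SoC difference, which fails when the two differ only in their use of the battery. Also, with $S=S_0T^c$ scenarios of dimension $\iota$, the kernel term has order $T^{1-2c/(4+\iota)}$, which exceeds the stated $T^{1-c/2}$. Our proof uses neither step.

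Recent work on online storage control~\cite{asgari} competes with a class of fixed policies, which is a different benchmark. Cutting the horizon into blocks is a familiar device, used in the frame-based analysis of Neely~\cite{neely} and in the variation-budget analysis of Besbes, Gur, and Zeevi~\cite{besbes}. We apply it to the oracle's energy balance.

\section{Problem Formulation and Preliminaries}\label{sec:model}

\subsection{Oracle Multi-Period Economic Dispatch}

The \textbf{oracle multi-period economic dispatch (OED)} of~\cite{qi2025online} minimizes $\sum_{t=1}^T C(\x_t)$, where
\begin{equation}\label{eq:cost}
C(\x_t)=\cl l_t+c^{\text{d}}d_t+c^{\text{b}}b_t^{+}+c^{\text{h}}p_t^{+},
\end{equation}
subject to the following constraints for all $t$:
\begin{subequations}\label{eq:oed}
\begin{align}
&0\le l_t\le L_t,\quad 0\le r_t\le R_t,\quad \underline D\le d_t\le\overline D,\label{eq:bounds}\\
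&r_t+d_t+l_t+b_t^{+}-b_t^{-}+p_t^{+}-p_t^{-}=L_t,\label{eq:balance}\\
&e_t=e_{t-1}+\eta^{-}b_t^{-}-b_t^{+}/\eta^{+},\quad 0\le b_t^{\pm}\le\overline B,\label{eq:bes}\\
&\underline E\le e_t\le\overline E,\quad \underline H\le h_t\le\overline H,\label{eq:soc}\\
&h_t=h_{t-1}+\zeta^{-}(p_t^{-})p_t^{-}-p_t^{+}/\zeta^{+}(p_t^{+}),\label{eq:ldes}\\
&\underline P\le p_t^{-}\le\overline P,\quad 0\le p_t^{+}\le\overline P,\quad h_T\ge H_T.\label{eq:rest}
\end{align}
\end{subequations}
Here $L_t$ is the load and $R_t$ the available renewable power. The variables $l_t$, $r_t$, and $d_t$ are shed load, renewable output, and DG output. The BES and LDES have discharge powers $b_t^+,p_t^+$, charge powers $b_t^-,p_t^-$, and end-of-period SoCs $e_t,h_t$. Prices and power limits are nonnegative, and the initial SoCs satisfy~\eqref{eq:soc}.

We measure both SoCs in energy units, so that the efficiencies $\eta^\pm$ and $\zeta^\pm(\cdot)$ lie in $(0,1]$. The total usable storage is
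\[
E=(\overline E-\underline E)+(\overline H-\underline H),
\]
and $\{\x_t^\star\}$ denotes an optimal OED schedule.

\subsection{Convex Reformulation}

The convex hull model takes $M$ samples $(P_m^\pm,H_m^\pm)$ from each power--hydrogen curve. It replaces~\eqref{eq:ldes}--\eqref{eq:rest} by
\begin{equation}\label{eq:hull}
\begin{aligned}
&p_t^\pm=\sum\nolimits_m\lambda_{m,t}^\pm P_m^\pm,\quad \lambda_{m,t}^\pm\ge0,\quad\sum\nolimits_m\lambda_{m,t}^\pm=1,\\
&h_t=h_{t-1}+\sum\nolimits_m(\lambda_{m,t}^-H_m^--\lambda_{m,t}^+H_m^+).
\end{aligned}
\end{equation}
The decision vector becomes $\x=(r,l,d,b^\pm,e,\lambda^\pm,h)$, and $C$ is linear in it.

\subsection{Single-Period Economic Dispatch}

Let $\Omega_t$ be the set of period-$t$ decisions satisfying~\eqref{eq:bounds}--\eqref{eq:soc} and~\eqref{eq:hull}. The preceding SoCs are data here. They may be any values within~\eqref{eq:soc}, such as those reached by the online policy, and they need not agree with the oracle's.

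In~\cite{qi2025online}, single-period problems are treated as solvable, and simultaneous charging and discharging as excluded. We state this convention in the following form.

\begin{assumption}\label{as:off}
The plant can run with its storage switched off: $(0,0)$ is a sample of both curves, and $\underline D\le L_t$ for all $t$.
\end{assumption}

The assumption must hold if the convention is to apply from every SoC. Full devices cannot charge, which forces $p^-=0$ and $\underline D\le L_t$, and an empty LDES forces $p^+=0$. Section~\ref{sec:alwayson} shows how to proceed without the assumption.

\begin{prop}\label{prop:free}\textbf{Storage-Free Comparison.}
Let $I$ be a block of $n$ consecutive periods, and let $\tau\in I$ minimize the netload $L_t-R_t$ over $I$. Then some $\z\in\Omega_\tau$ satisfies
\begin{equation}\label{eq:free}
nC(\z)\le\sum\nolimits_{t\in I}C(\x_t^\star)+\cl E.
\end{equation}
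\end{prop}

\begin{proof}
Since efficiencies are at most one, the oracle's net storage output $b_t^+-b_t^-+p_t^+-p_t^-$ is at most the decrease of $e+h$ in period $t$. Its sum over $I$ is therefore at most $E$. Let $\bar l$ and $\bar d$ be the oracle's average shed load and DG output on $I$. Averaging~\eqref{eq:balance} and using $r_t\le R_t$ gives
\[
\bar l+E/n+\bar d\ge L_\tau-R_\tau .
\]
Switch off the storage in period $\tau$, and take $l=\bar l+E/n$ and $d=\bar d$. If $l+d>L_\tau$, lower $l$ toward $0$ and then $d$ toward $\underline D$ until $l+d=L_\tau$. Now $r=L_\tau-l-d$ lies in $[0,R_\tau]$, so this dispatch $\z$ belongs to $\Omega_\tau$. Its cost is at most $\cl(\bar l+E/n)+c^{\text{d}}\bar d$, which gives~\eqref{eq:free}.
\end{proof}

\section{Dispatch Framework and Regret Analysis}\label{sec:framework}

\subsection{Online SoC Reference Learning}

The reference $\hat h_t$ in~\cite{qi2025online} is a kernel-weighted average of the hindsight-optimal LDES SoCs of $S$ historical scenarios. The weights play no role below, and $\hat h_t$ may be any real sequence.

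\subsection{Online Dispatch Optimization}

The \textbf{trajectory-guided single-period economic dispatch (TED)} is
\begin{equation}\label{eq:ted}
\x_t^\dagger\in\arg\min_{\x\in\Omega_t}f_t(\x),\quad f_t(\x)=C(\x)+\theta(h-\hat h_t)^2 .
\end{equation}
Its feasible set is written as $\Omega_t=\{\x\in\X:g_t(\x)\le0\}$, where $\X$ is fixed and $g_t$ collects the time-varying constraints. The symbol $\partial f_t$ denotes a subgradient, which for TED is the gradient of the formula in~\eqref{eq:ted}.

The algorithm of~\cite{qi2025online} runs $N$ experts. It starts from $Q_{i,0}=0$, any $\x_{i,1}\in\X$, and $\rho_{i,1}=(N+1)/[i(i+1)N]$. In period $t$ it plays $\x_t=\sum_i\rho_{i,t}\x_{i,t}$ and then updates
\begin{subequations}\label{eq:alg}
\begin{align}
&Q_{i,t}=Q_{i,t-1}+\beta_{i,t}[g_t(\x_{i,t})]_+,\\
&\x_{i,t+1}=\arg\min_{\x\in\X}\big\{\alpha_{i,t}\langle\partial f_t(\x_{i,t}),\x-\x_{i,t}\rangle\notag\\
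&\qquad+\alpha_{i,t}\beta_{i,t}\langle Q_{i,t},[g_t(\x)]_+\rangle+\|\x-\x_{i,t}\|^2\big\},\label{eq:prox}\\
&\ell_{i,t}=\langle\partial f_t(\x_t),\x_{i,t}-\x_t\rangle,\\
&\rho_{i,t+1}=\rho_{i,t}e^{-\gamma\ell_{i,t}}\Big/\sum\nolimits_j\rho_{j,t}e^{-\gamma\ell_{j,t}}.\label{eq:weights}
\end{align}
\end{subequations}

\subsection{Theoretical Analysis on Dynamic Regret Bound}

The regret and the path length are
\[
\text{Regret}=\sum_{t=1}^T[C(\x_t)-C(\x_t^\star)],\quad P_x=\sum_{t=1}^{T-1}\|\x_{t+1}^\dagger-\x_t^\dagger\|.
\]

\begin{theorem}\label{tm}\textbf{Sublinear Dynamic Regret Bound.}
Let $\X$ be closed and convex with diameter at most $\Delta$, where $\Delta\ge1$. Let $f_t$ and $g_t$ be convex and satisfy, for all $\x,\y\in\X$,
\begin{equation}\label{eq:cond}
\begin{gathered}
|f_t(\x)-f_t(\y)|,\ \|g_t(\x)\|\le F,\\
\|\partial f_t(\x)\|,\ \|\partial g_t(\x)\|\le J.
\end{gathered}
\end{equation}
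Take $c\in(0,1)$, $\kappa\in[0,c]$, positive $\alpha_0,\beta_0,\gamma_0,\theta_0,M_0,S_0$, and
\begin{gather*}
\alpha_{i,t}=\frac{\alpha_02^{i-1}}{t^c},\quad\beta_{i,t}=\frac{\beta_0}{\sqrt{\alpha_{i,t}}},\quad\gamma=\frac{\gamma_0}{T^c},\quad\theta=\theta_0T^c,\\
M=M_0T^c,\quad S=S_0T^c,\quad N=\lfloor\kappa\log_2(1+T)\rfloor+1.
\end{gather*}
Define $B(P)=T^c(1+P)^{1-\kappa}+T^{1-c}(1+P)^\kappa$.

(a) For any $\uu_t\in\X$ with $g_t(\uu_t)\le0$ and $P=\sum_{t<T}\|\uu_{t+1}-\uu_t\|$,
\[
\sum\nolimits_{t=1}^T[f_t(\x_t)-f_t(\uu_t)]=\OO(B(P)).
\]

(b) For the microgrid of Section~\ref{sec:model}, with $f_t$ and $g_t$ given by TED,
\[
\text{Regret}=\OO(B(P_x)).
\]
The implied constants depend only on $J,\Delta,c,\alpha_0,\gamma_0,\theta_0$, and $\cl E$.
\end{theorem}

Part~(b) implies the bound stated in~\cite{qi2025online}, namely
\begin{equation}\label{eq:orig}
\OO(B(P_x))+\OO(T^{1-c/2})+\OO(T^{1-c})+\OO(T^{1-2c}).
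\end{equation}
The restriction $\gamma_0<1/\sqrt{2J}$ imposed there is not needed. The proof is in the Appendix.

\section{Analytical Case Study}\label{sec:case}

This section explains the scope of Theorem~\ref{tm}. None of it is used in the proof.

\subsection{Analysis on the Path Length}

In~\cite{qi2025online}, one symbol denotes both the TED variable and the online decision, and $P_x$ is written with that symbol. The proof there uses the TED optimum, as we do, and~\cite{qi2024long} likewise defines $P_x$ through optimal decisions.

The other reading is false for general convex losses. Take $\X=[-1,1]$, $g_t=0$, $f_t(x)=(-1)^tx$, and $c=\kappa=1/2$. Every expert moves against the current gradient, and the weights change by $\OO(\gamma)$ in total per period. Hence
\[
|x_{t+1}-x_t|\le f_t(x_t)+f_{t+1}(x_{t+1})+\OO(\gamma).
\]
Part~(a) with $u_t=0$ gives $\sum_tf_t(x_t)\le\OO(\sqrt T)$. Summing the display shows that the online path has length $\OO(\sqrt T)$ and that $\sum_tf_t(x_t)\ge-\OO(\sqrt T)$. The regret against the minimizers is thus at least $T-\OO(\sqrt T)$, while~\eqref{eq:orig} with the online path length would be $\OO(T^{3/4})$.

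\subsection{Analysis on the Gradient Bound}

As in~\cite{qi2025online}, the $\OO$-notation treats $J$ as a constant. This is a strong hypothesis, because $f_t$ contains the penalty: under~\eqref{eq:cond}, the coordinate $h$ varies by at most $J/\theta$ over $\X$. If the plant is held fixed while $\theta=\theta_0T^c$ grows, then $J$ grows too. Our explicit estimates remain valid but are no longer sublinear. The same is true of estimate~(28) in~\cite{qi2025online}, which contains $J^2T^{1-c}$.

Our proof also gives a version for a fixed plant. Keep $M$ fixed, let $h$ and $\hat h_t$ lie in $[\underline H,\overline H]$, and take $\theta=\theta_0T^{-c}$. Then $J$ is independent of $T$, and~\eqref{eq:penalty} holds with $\varepsilon=\theta(\overline H-\underline H)^2=\OO(T^{-c})$. The Appendix uses $\theta$ only through $\varepsilon$, so again $\text{Regret}=\OO(B(P_x))$.

\subsection{Analysis on Storage That Cannot Be Switched Off}\label{sec:alwayson}

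Drop Assumption~\ref{as:off} and suppose only that each $\Omega_t$ is nonempty. As in the approximation estimate of~\cite{qi2025online}, let the samples be equally spaced on curves with bounded second derivative. Write $\Omega_t=\{\x:G\x\le\bm o_t\}$, with $G$ independent of $t$. Hoffman's theorem~\cite{hoffman} gives a constant $\Lambda$, depending only on $G$, such that $\operatorname{dist}(\x,\Omega_t)\le\Lambda\|[G\x-\bm o_t]_+\|$ for all $\x$.

On a block $I$ of $n$ periods, let $\tau$ maximize $R_t$, and let $P_I$ be the length of the TED path within $I$. Write each oracle LDES power as a convex combination of its two neighboring samples. This preserves cost and changes the hydrogen flow by $\OO(M^{-2})$. Average these decisions over $I$, and replace the SoC entries by the SoCs preceding period $\tau$.

The resulting point can violate the constraints of $\Omega_\tau$ in only two ways. It misses the SoC equations by $\OO(1/n+M^{-2})$, since the oracle's increments telescope. It misses the power balance and $l\le L_\tau$ by at most $\max_{t\in I}|L_t-L_\tau|$, which is $\OO(P_I)$ since $L_t$ is a fixed linear function of $\x_t^\dagger$. Hence some $\z\in\Omega_\tau$ satisfies
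\[
nC(\z)\le\sum\nolimits_{t\in I}C(\x_t^\star)+\OO(1+nP_I+nM^{-2}).
\]
Using this in place of~\eqref{eq:free} adds $\OO(T/M^2)=\OO(T^{1-2c})$ to the bound, so~\eqref{eq:orig} still holds. The constant now depends on $G$, and plays the role of the sensitivity constant $\Lambda_h$ in~\cite{qi2025online}. We do not claim that it is uniform in $M$.

\section{Conclusion and Discussion}\label{sec:conclusion}

This paper derives the regret bound of~\cite{qi2025online} from the standard OCO estimate, the gradient hypothesis, and an energy balance over blocks. The derivation shows that the bound comes from finite storage capacity and slowly varying single-period optima. Since it holds for every reference satisfying~\eqref{eq:cond}, it does not explain the benefit of reference learning observed in the simulations of~\cite{qi2025online}. Like the original theorem, it concerns cost alone and is sublinear only when $P_x$ is. A guarantee that reflects the quality of the reference and also controls constraint violation would need a different analysis.

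\appendix[Proof of Theorem 1]

For part~(b), take $\uu_t=\x_t^\dagger$, so that $P=P_x$. In both parts, set
\[
q=1+P/\Delta,\qquad w=T^c/q^{\kappa}.
\]
Since $P\le(T-1)\Delta$ and $\kappa\le c$, both $q$ and $w$ lie in $[1,T]$. Moreover $wq+T/w\le B(P)$ and $T^{1-c}\le T/w$. It therefore suffices to prove bounds of order $wq+T/w$.

\textbf{(1) OCO Regret.} Choose $i$ with $2^{i-1}\le q^\kappa<2^i$. Then $i\le N$, because $q\le T$. Write $\y_t=\x_{i,t}$ and $\alpha_t=\alpha_{i,t}$, and put $\uu_{T+1}=\uu_T$.

Let $\Phi$ be the objective in~\eqref{eq:prox}. It is $\|\cdot\|^2$ plus a convex function, so its minimizer satisfies
\[
\Phi(\y_{t+1})+\|\uu_t-\y_{t+1}\|^2\le\Phi(\uu_t).
\]
The queue term of $\Phi$ is nonnegative and vanishes at $\uu_t$. Completing the square in the other two terms gives $\Phi(\y_{t+1})\ge-\alpha_t^2J^2/4$. Hence
\begin{align*}
f_t(\y_t)-f_t(\uu_t)&\le\langle\partial f_t(\y_t),\y_t-\uu_t\rangle\\
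&\le\frac{\|\uu_t-\y_t\|^2-\|\uu_t-\y_{t+1}\|^2}{\alpha_t}+\frac{\alpha_tJ^2}{4}.
\end{align*}
Put $a_t=\|\uu_t-\y_t\|^2\in[0,\Delta^2]$. The triangle inequality gives $\|\uu_t-\y_{t+1}\|^2\ge a_{t+1}-2\Delta\|\uu_{t+1}-\uu_t\|$. Since $1/\alpha_t$ increases, summation by parts gives $\sum_t(a_t-a_{t+1})/\alpha_t\le\Delta^2/\alpha_T$. Using $\alpha_T\ge\alpha_0/(2w)$ and $\sum_t\alpha_t\le\alpha_0T/[(1-c)w]$, we obtain
\begin{align}
\sum_t[f_t(\y_t)-f_t(\uu_t)]&\le\frac{\Delta^2+2\Delta P}{\alpha_T}+\frac{J^2}{4}\sum_t\alpha_t\notag\\
&\le\frac{4\Delta^2}{\alpha_0}\,wq+\frac{\alpha_0J^2}{4(1-c)}\,\frac Tw.\label{eq:expert}
\end{align}

The losses $\ell_{j,t}$ lie in $[-J\Delta,J\Delta]$ and have mean zero under the weights $\rho_{j,t}$. Bounding the exponential by its chord, the denominator in~\eqref{eq:weights} is at most $\cosh(\gamma J\Delta)\le e^{(\gamma J\Delta)^2/2}$. Thus
\[
1\ge\rho_{i,T+1}\ge\rho_{i,1}\exp\Big(-\gamma\sum\nolimits_t\ell_{i,t}-T(\gamma J\Delta)^2/2\Big).
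\]
Convexity gives $f_t(\x_t)-f_t(\y_t)\le-\ell_{i,t}$. Also $1/\rho_{i,1}\le4^i\le(2q)^2$ and $\ln(2q)\le1+\ln q\le q^{1-\kappa}/(1-\kappa)$. Taking logarithms,
\begin{equation}\label{eq:meta}
\sum_t[f_t(\x_t)-f_t(\y_t)]\le\frac{2wq}{(1-c)\gamma_0}+\frac{\gamma_0J^2\Delta^2}{2}\,\frac Tw.
\end{equation}
Adding~\eqref{eq:expert} and~\eqref{eq:meta} proves part~(a).

\textbf{(2) Tracking Penalty Error.} The $h$-component of the gradient of $f_t$ is $2\theta(h-\hat h_t)$, and its other components are the coefficients of $C$. By~\eqref{eq:cond}, the function $C$ is $J$-Lipschitz, and on $\X$
\begin{equation}\label{eq:penalty}
0\le f_t-C=\theta(h-\hat h_t)^2\le\varepsilon:=J^2/(4\theta).
\end{equation}

\textbf{(3) Optimality Gap.} Cut the horizon into blocks of $\lceil w\rceil\le2w$ periods, the last possibly shorter. There are at most $2T/w$ blocks. For a block $I$, let $P_I$ be the length of the path $\x_t^\dagger$ within $I$, and take $\tau$ and $\z$ from Proposition~\ref{prop:free}. For $t\in I$, inequality~\eqref{eq:penalty} and the optimality of $\x_\tau^\dagger$ give
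\begin{align*}
f_t(\x_t^\dagger)&\le C(\x_\tau^\dagger)+JP_I+\varepsilon\\
&\le f_\tau(\z)+JP_I+\varepsilon\le C(\z)+JP_I+2\varepsilon.
\end{align*}
Sum over $t\in I$, apply~\eqref{eq:free}, and sum over the blocks. Since $\sum_IP_I\le P_x\le\Delta q$ and $2\varepsilon T=J^2T^{1-c}/(2\theta_0)$,
\begin{equation}\label{eq:gap}
\sum_t[f_t(\x_t^\dagger)-C(\x_t^\star)]\le2J\Delta\,wq+\Big(2\cl E+\frac{J^2}{2\theta_0}\Big)\frac Tw.
\end{equation}
Finally, $C(\x_t)\le f_t(\x_t)$, so the regret is at most the sum of the right-hand sides of~\eqref{eq:expert}, \eqref{eq:meta}, and~\eqref{eq:gap}. This proves part~(b).\hfill$\square$

\end{document}
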